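# Which transitions may trigger the environment? Exact stability conditions for Jackson networks with randomized rerouting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krenzler, Daduna and Otten showed that a Jackson network with randomized rerouting keeps its product form in a random environment which jumps when customers leave the network. We ask what happens if the environment may also react to customers who enter a node. We consider ergodic networks of single servers with constant nominal service rates, and finite environments which satisfy an irreducibility condition. Although the rerouting keeps all utilizations constant, the network can become transient, even at arbitrarily light load.

For randomized skipping, any routing matrix and any set of watched nodes, we determine exactly the service rates for which no such environment destroys ergodicity. We do the same for environments which react only to external arrivals at these nodes. The two answers differ: arrivals and departures can be harmless separately and harmful together. We also find the exact condition for randomized reflection, when routing is reversible and all transitions may trigger the environment.

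## 1 Introduction

A Jackson network in an autonomous Markovian environment has a product form steady state if its utilizations do not depend on the environment, see Zhu [Z] and Economou [E]. Sauer and Daduna [SD] obtained product forms for networks with breakdowns and rerouting. Krenzler, Daduna and Otten [KDO] constructed two control rules, randomized skipping and randomized reflection, which keep the utilizations constant under arbitrary changes of the service speeds. Assuming ergodicity, they proved that the product form persists when departing customers make the environment jump. Other interactive environments with explicit steady states are constructed in [BS] and [PSS].

Less is known about stability when there is no product form. Otten, Krenzler, Daduna and Kruse [OKDK] give Lyapunov criteria for a single queue in an interactive environment. Ozawa [O] treats a two-station network with server states, in terms of the stationary drifts of induced chains. These criteria concern one given environment.

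The control rules of [KDO] use no information about the dynamics of the environment. It is therefore natural to ask: *for which networks do they guarantee stability, if all we know about the environment is which customer movements it can react to?* We have not found this question in the literature. Its closest analogue is the global stability region of a multiclass network, where the scheduling policy is unknown [DHV].

Our results are for constant nominal service rates $\mu_j$, utilizations below one, and the finite environments of Definition 3.1.

**(I)** For randomized skipping we extend the model of [KDO] by letting customers who enter a set $S$ of nodes trigger the environment as well. Theorem 4.1 gives an explicit necessary and sufficient condition for ergodicity in all such environments. It covers any number of nodes, any routing, any $S$, and the boundary cases. If all nodes are watched, the condition is
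$$\mu_j\ \ge\ \lambda_j+\sum_{i=1}^J\mu_i\,r(i,j),\qquad j=1,\dots,J. \tag{1.1}$$
The right side is familiar from Massey's stochastic upper bounds for Jackson networks [M]. Here the resulting condition is exact. It can fail however small the arrival rates are, and speeding up a server can make it fail.

**(II)** Theorem 4.2 treats environments which react only to external arrivals at $S$. The condition is that no node receives more than it can serve when the nodes of $S$ have an infinite supply of work in the sense of Weiss [W], see also [SBDH]. It can be strictly weaker than the condition in (I), because an environment which also sees departures can infer that an unwatched node is busy.

**(III)** For randomized reflection with arbitrary triggers, the exact condition involves the cut vertices of the routing graph (Theorem 4.9).

**(IV)** No rerouting scheme can do better than (1.1), provided it leaves the intact network unchanged and admits customers to a node which is the only one working (Theorem 4.11).

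The proofs of stability use the induced chains of [FMM]. We combine them through occupation measures on the boundary of a compact state space, as is done in stochastic persistence [Be]. Lemma 4.6 is an inequality version of Burke's theorem (see [K]), and Lemma 4.7 adapts a comparison of Goodman and Massey [GM]. That state dependent switching can destroy a common invariant law is well known from adaptive MCMC [RR].

**Notation and conventions.**

- $\bar J=\{1,\dots,J\}$ is the set of nodes, and $\bar J_0=\bar J\cup\{0\}$ includes the outside world.
- $\mathbf e_j$ is the $j$-th unit vector. We put $\mathbf e_0=0$ and $n_0=\infty$.
- Measures are row vectors, and $I_\alpha$ is the diagonal matrix with diagonal $\alpha$.
- Ergodic means irreducible and positive recurrent.

## 2 Randomized random walks and excessive measures

### 2.1 Rerouting schemes

Let $r$ be an irreducible stochastic matrix on $\bar J_0$ with $r(0,0)=0$. Let $\lambda>0$ and $\lambda_j=\lambda r(0,j)$, and let $\eta$ solve $\eta r=\eta$ with $\eta_0=\lambda$.

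A *rerouting scheme* assigns to each $\alpha\in[0,1]^{\bar J_0}$ with $\alpha_0=1$ a stochastic matrix $r^{(\alpha)}$ with invariant measure $(\alpha_j\eta_j)$. By [KDO, Section 2] the following are rerouting schemes.

- **Randomized skipping:** $r^{(\alpha)}=\sum_{n\ge0}(rI_{1-\alpha})^n\,rI_\alpha$. This matrix is irreducible on $\{j:\alpha_j>0\}$.
- **Randomized reflection**, for $r$ reversible with respect to $\eta$: $r^{(\alpha)}(i,j)=r(i,j)\alpha_j$ for $i\ne j$.

For $C\subset\bar J$ we write $r^{[C]}$ when $\alpha$ is the indicator of $C\cup\{0\}$.

### 2.2 Excessive measures under skipping

Call a measure $x$ on $\bar J_0$ *excessive* if $x_j\ge (xr)_j$ for all $j\in\bar J$. Nothing is required at $0$.

**Lemma 2.1.** *Consider randomized skipping and put $g=x(I-r)$.*

*(a) If $x$ is excessive, then $\alpha_jx_j\ge\sum_i\alpha_ix_i\,r^{(\alpha)}(i,j)$ for all $\alpha$ and all $j\in\bar J$.*

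*(b) If $g=0$ on $\bar J\setminus C$, then $x_j-\sum_{i\in C\cup\{0\}}x_i\,r^{[C]}(i,j)=g_j$ for $j\in C$.*

*Proof.* Let $N=\sum_{n\ge0}(I_{1-\alpha}r)^n$. Then $r^{(\alpha)}=rNI_\alpha$ and $I_\alpha=(I-I_{1-\alpha}r)NI_\alpha$. Hence
$$xI_\alpha(I-r^{(\alpha)})=gNI_\alpha .$$
The matrix $N$ is nonnegative, and its $i$-th row equals that of $I$ whenever $\alpha_i=1$. Applied to $i=0$ this gives (a). Applied to all $i\in C\cup\{0\}$ it gives (b). ∎

## 3 Jackson networks in a triggered environment

### 3.1 The model

Node $j$ is an exponential single server with nominal rate $\mu_j$. **Throughout we assume $\mu_j>\eta_j$ for all $j\in\bar J$.** Put $\mu_0=\lambda$ and $u_i=\mu_i/\eta_i$, so that $u_0=1<u_j$.

The environment has a finite state space $K$ and jumps spontaneously according to a generator $V=(\nu(k,k'))$. In state $k$ the service rates are multiplied by factors $\gamma_j(k)\ge0$. As in [KDO], the network reacts by multiplying the arrival rate by $\beta(k)=\max\{1,\|\gamma(k)\|_\infty\}$ and by rerouting with $\alpha_j(k)=\gamma_j(k)/\beta(k)$. Put $c_k(i,i)=0$ and
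$$c_k(i,j)=\beta(k)\,\alpha_i(k)\,\eta_i\,r^{(\alpha(k))}(i,j),\qquad i\neq j .$$
The invariance of $(\alpha_j(k)\eta_j)$ says that
$$\sum_ic_k(i,j)=\sum_ic_k(j,i)=:c_k(j).\tag{3.1}$$

A *move* takes a customer from $i\in\bar J_0$ to the place $j\neq i$ where it is accepted. It makes the environment jump according to a stochastic matrix $R_{ij}$. Thus the process $Z=(X,Y)$ of queue lengths and environment has the transitions
$$\begin{aligned}(\mathbf n,k)&\to(\mathbf n-\mathbf e_i+\mathbf e_j,k')&&\text{at rate }\ 1_{[n_i>0]}\,u_i\,c_k(i,j)\,R_{ij}(k,k'),\\ (\mathbf n,k)&\to(\mathbf n,k')&&\text{at rate }\ \nu(k,k'),\quad k'\ne k.\end{aligned}\tag{3.2}$$

**Definition 3.1.** An *environment* is a tuple $(K,\gamma,V,(R_{ij}))$ as above, such that $V$ is irreducible on $K$ and $\sum_kc_k$ is irreducible on $\bar J_0$. Let $S\subset\bar J$.

- The environment *watches $S$* if $R_{ij}=I$ unless $j\in S\cup\{0\}$.
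- It is *driven by arrivals at $S$* if $R_{ij}=I$ unless $i=0$ and $j\in S$.

Under skipping, irreducibility of $\sum_kc_k$ just means that every node works in some environment state. The triggers considered in [KDO] correspond to watching $S=\emptyset$.

**Example 3.2.** Take two nodes in tandem, with skipping. The environment has two states, with $\gamma=(1,1)$ and $\gamma=(1,\varepsilon)$, and switches spontaneously at rate $\nu$ in both directions. Every external arrival sets it to $(1,1)$.

The pair $(X_1,Y)$ is an ergodic Markov process. In equilibrium the time $t$ since the last arrival is exponential with rate $\lambda$. Given $t$, the variables $X_1$ and $Y$ are independent, node 1 is busy with probability $e^{-(\mu_1-\lambda)t}$, and $\gamma_2(Y)$ has mean $\frac{1+\varepsilon}2+\frac{1-\varepsilon}2e^{-2\nu t}$. The drift of $X_2$ is at least $\gamma_2(Y)(\mu_11_{[X_1>0]}-\mu_2)$, whose mean is
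$$\frac{1+\varepsilon}2(\lambda-\mu_2)+\frac{1-\varepsilon}2\,\lambda\Big(\frac{\mu_1}{\mu_1+2\nu}-\frac{\mu_2}{\lambda+2\nu}\Big).$$
For every $\varepsilon<1$ this is positive when $\mu_2$ is slightly larger than $\lambda$. So near capacity an arbitrarily mild degradation makes $Z$ transient.

### 3.2 Saturated networks

The rates (3.2) also define a process on the compact space $\bar E=(\mathbb N_0\cup\{\infty\})^{\bar J}\times K$. For $T\subset\bar J$ let $E_T$ be the set of states in which exactly the queues in $T$ are infinite. The process never leaves $E_T$, and we call its restriction $Z^T$. In particular $Z^\emptyset=Z$.

Each $Z^T$ is irreducible. Indeed, customers can be brought in or removed one at a time along paths of $\sum_kc_k$, and spontaneous jumps provide the environment state needed for each move.

If $Z^T$ is ergodic, let $\pi_T$ be its stationary law and put
$$\theta_T(k)=\pi_T(Y=k),\qquad w^T_i(k)=u_i\,\pi_T(X_i>0\mid Y=k),\qquad w_0^T(k)=1.$$
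Since $\pi_T$ has full support, for all $k$
$$w_i^T(k)=u_i\quad(i\in T\cup\{0\}),\qquad w_i^T(k)<u_i\quad(i\in\bar J\setminus T).\tag{3.3}$$
By (3.1) the drift of $X_j$ is $d_j(\mathbf n,k)=\sum_ic_k(i,j)(u_i1_{[n_i>0]}-u_j1_{[n_j>0]})$. Its mean under $\pi_T$ is
$$D_j^T=\sum_k\theta_T(k)\sum_ic_k(i,j)\big(w^T_i(k)-w^T_j(k)\big).\tag{3.4}$$
For $j\notin T$ we have $D^T_j=0$, because in equilibrium the upward and downward flows across each level of $X_j$ are equal.

**Lemma 3.3.** *If $Z$ is not ergodic, there are a nonempty family $\mathcal T$ of nonempty subsets of $\bar J$ and weights $p_T>0$ such that $Z^T$ is ergodic for all $T\in\mathcal T$ and*
$$\sum_{T\in\mathcal T}p_TD_j^T\ge0,\qquad j\in\bar J.\tag{3.5}$$

*Proof.* Start $Z$ in a fixed state with finite queues. Let $\pi$ be a weak limit on $\bar E$ of $t^{-1}\int_0^tP(Z(s)\in\cdot)\,ds$ along a sequence $t\to\infty$. The generator is a bounded operator on $C(\bar E)$, so $\pi$ is stationary.

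Put $p_T=\pi(E_T)$ and $\mathcal T=\{T:p_T>0\}$. The restriction of $\pi$ to each $E_T$ is invariant. Hence $Z^T$ is ergodic for $T\in\mathcal T$, we have $\pi=\sum p_T\pi_T$, and $\emptyset\notin\mathcal T$. Since $d_j$ is continuous on $\bar E$,
$$\int d_j\,d\pi=\lim\ t^{-1}\big(EX_j(t)-X_j(0)\big)\ge0 .\qquad∎$$

We write $\Gamma=\bigcup_{T\in\mathcal T}T$.

### 3.3 Cyclic environments

Our destabilizing environments consist of *stages* arranged in a cycle. Each stage *runs* a set $C\subset \bar J$, which means $\gamma=1_C$. The queues outside $C$ are then frozen, and the total rate of moves is at most $\Lambda=\sum_{i\in\bar J_0}\mu_i$.

Each stage has an exponential *clock*, whose ring leads to the next stage. The clocks define an irreducible $V$. In addition, specified moves may *advance* the environment to the next stage or *reset* it to the first one. A *round* is the time between two successive entries into the first stage.

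For $j\in C$ put
$$\Delta(C,j)=\sum_{i\in C\cup\{0\}}\mu_i\,r^{[C]}(i,j)-\mu_j .$$

**Lemma 3.4.** *Let $\Delta=\Delta(C,j)>0$. There are a number $b>0$ and a stage running $C$, called the feeding stage, in which the expected increment of $X_j$ is always at least $-1$, and is at least $b$ if all nodes of $C\setminus\{j\}$ are busy at its start.*

*Proof.* Take a clock rate $\kappa\ge\Lambda$. The first bound follows from $|d_j|\le\Lambda$. If $C\setminus\{j\}$ is busy, then $d_j\ge\Delta$ until the first move, which occurs by time $t$ with probability at most $\Lambda t$. So the expected increment is at least
$$\int_0^\infty e^{-\kappa t}\big(\Delta-(\Delta+\Lambda)\Lambda t\big)\,dt=\frac\Delta\kappa-\frac{(\Delta+\Lambda)\Lambda}{\kappa^2}.$$
This is positive for large $\kappa$. ∎

**Remark 3.5.** In all our constructions, the duration of a round and the number of moves in it have second moments which are bounded uniformly in the starting state. By the strong law for martingales, the following then holds almost surely. Each queue length after $n$ rounds differs by $o(n)$ from the sum of its conditional expected increments, the first $n$ rounds take time $O(n)$, and the $n$-th round contains $o(n)$ moves. So if the averages of the conditional expected increments of $X_j$ have a positive lower limit, then
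$$\liminf_{t\to\infty}X_j(t)/t>0\quad\text{almost surely, from every initial state.}\tag{3.6}$$

## 4 Stability in every environment

### 4.1 Networks with randomized skipping

In this subsection the scheme is randomized skipping. Node $j$ is *downstream* of node $i$ if $j=i$ or if a path of $r$ leads from $i$ to $j$ without visiting $0$. For $S\subset\bar J$ let

- $U$ be the set of nodes downstream of some node of $S$, and $W=\bar J\setminus U$;
- $S^*$ be the set of nodes of $S$ which are not downstream of another node of $S$.

Define a measure $x$ by $x_j=\eta_j$ on $W\cup\{0\}$, by $x_j=\mu_j$ on $U\setminus S^*$, and by
$$x_s=\max\Big\{\mu_s,\ \frac{\sum_{i\ne s}x_i\,r(i,s)}{1-r(s,s)}\Big\},\qquad s\in S^*.$$
This is explicit, because $r(s',s)=0$ for distinct $s,s'\in S^*$.

**Theorem 4.1 [Departures and watched nodes].** *$Z$ is ergodic for every environment which watches $S$ if and only if*
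$$(xr)_j\le\mu_j\qquad\text{for all }j\in U\setminus S^*.\tag{4.1}$$
*If (4.1) fails at $j$, then (3.6) holds in some environment which is triggered only by departures from the network and by external arrivals at $S$.*

Next let $\hat x$ be the unique solution of the traffic equations with infinite supply at $S$:
$$\hat x_j=\mu_j\quad(j\in S\cup\{0\}),\qquad \hat x_j=(\hat xr)_j\quad(j\in\bar J\setminus S).\tag{4.2}$$
The solution is monotone in its values on $S\cup\{0\}$, so $\hat x\ge\eta$.

**Theorem 4.2 [External arrivals only].** *$Z$ is ergodic for every environment driven by arrivals at $S$ if and only if*
$$(\hat xr)_j\le\mu_j\qquad\text{for all }j\in\bar J.\tag{4.3}$$
*If (4.3) fails at $j$, then (3.6) holds in some such environment.*

For $S=\bar J$ we have $x=\hat x=\mu$, and the inequalities (1.1) are automatic on $S^*$. This gives the following.

**Corollary 4.3.** *These are equivalent: $Z$ is ergodic for every environment; $Z$ is ergodic for every environment driven by arrivals at $\bar J$; condition (1.1) holds.*

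**Example 4.4.** Consider the tandem $0\to1\to\dots\to J\to0$, with $S\ne\emptyset$ and $s=\min S$.

- Condition (4.1) reads $\mu_s\le\mu_{s+1}\le\dots\le\mu_J$.
- Condition (4.3) reads $\mu_i\le\mu_j$ for all $i\in S$ and $j>i$.

Neither involves $\lambda$. Take $(\mu_1,\mu_2,\mu_3)=(1,3,2)$ and any $\lambda\in(0,1)$. The network is ergodic in every environment triggered by departures, and in every environment triggered by arrivals at node 1. It is transient in some environment triggered by both.

#### 4.1.1 Sufficiency

Call $A\subset\bar J$ *initial* if $r(i,j)=0$ for all $i\in\bar J\setminus A$ and $j\in A$. Since $0$ is never skipped, $c_k(i,j)$ then vanishes for these pairs as well.

A function $v$ on $A\cup\{0\}$ is *superharmonic on $A$* if
$$\sum_ic_k(i,j)(v_i-v_j)\le0\qquad\text{for all }j\in A,\ k\in K.$$
Constants are superharmonic. By Lemma 2.1(a), the density of an excessive measure with respect to $\eta$ is superharmonic on $\bar J$ in every environment.

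We say that $v$ *bounds $w^T$ on $A$* if for each $i\in A\cup\{0\}$
$$\text{either }\ w_i^T(k)=v_i\ \text{ for all }k,\qquad\text{or }\ w_i^T(k)<v_i\ \text{ for all }k.\tag{4.4}$$
By (3.3), this is automatic at every $i$ with $v_i\ge u_i$. The alternative in (4.4) is what allows us to treat equality in (4.1) and (4.3).

**Proposition 4.5 [Maximum principle].** *Suppose that $Z$ is not ergodic, and take $\mathcal T$ and $\Gamma$ from Section 3.2. Let $A$ be initial, let $v$ be superharmonic on $A$, and put $G=\{j\in\Gamma\cap A:v_j=u_j\}$. If $v$ bounds $w^T$ on $A$ for every $T\in\mathcal T$ which meets $G$, then $G=\emptyset$.*

*Proof.* For $T\in\mathcal T$ meeting $G$ let $H_T=\{i\in A\cup\{0\}:w_i^T\equiv v_i\}$. Then $H_T\cap T=G\cap T$. For $j\in H_T\setminus\{0\}$, formula (3.4) gives
$$D^T_j\le\sum_k\theta_T(k)\sum_ic_k(i,j)(v_i-v_j)\le0.\tag{4.5}$$
Thus $D_j^T\le0$ for all $j\in G$ and all $T\in\mathcal T$. By (3.5), all these drifts vanish.

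Suppose that some $T\in\mathcal T$ meets $G$. Since $D_j^T=0$ also for $j\notin T$, equality holds in (4.5) for every $j\in H_T\setminus\{0\}$. For such $j$, therefore, all $i$ with $\sum_kc_k(i,j)>0$ lie in $H_T$ by (4.4), and $v_j$ is an average of these $v_i$ with positive weights.

The maximum of $v$ on $H_T$ exceeds $1$, because $H_T$ contains $G\cap T$. It is not attained at $0$, because $w^T_0=1$. But every predecessor of a maximizer is again a maximizer. This contradicts the irreducibility of $\sum_kc_k$. ∎

The next two lemmas provide bounds at the unwatched nodes.

**Lemma 4.6.** *Let $Z^T$ be ergodic, let $A$ be initial, and suppose that $R_{ij}=I$ for all $j\in B:=A\setminus T$. If $m\ge u_i$ for all $i\in(A\cap T)\cup\{0\}$, then the constant $m$ bounds $w^T$ on $A$.*

*Proof.* Write the states of $Z^T$ as $(\mathbf n,y)$. Here $\mathbf n\in\mathbb N_0^B$, and $y$ collects the other coordinates, including the environment state $k=k(y)$. Moves into $B$ do not change $y$, and they start in $B$, in $A\cap T$ or at $0$.

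Put $\rho_l=m/u_l$, which need not be less than $1$, and $\rho^{\mathbf n}=\prod_{l\in B}\rho_l^{n_l}$. Represent a probability law $p$ by $f(\mathbf n,y)=p(\mathbf n,y)/\rho^{\mathbf n}$. Uniformize $Z^T$ at a large rate $\Lambda'$. One step turns $f$ into $f'$, where
$$\begin{aligned}\Lambda'f'(\mathbf n,y)={}&\sigma(y)f(\mathbf n,y)+\sum_{l\in B}u_lF_l(\mathbf n,y)+\sum_{y'}q(y',y)f(\mathbf n,y')\\&+\sum_{l\in B}\sum_{y'}\rho_l\,q_l(y',y)f(\mathbf n+\mathbf e_l,y').\end{aligned}\tag{4.6}$$
Here $q$ gives the rates of the transitions which do not involve $B$, and $q_l$ gives the rates of the moves from $l$ out of $B$. The coefficient $\sigma(y)>0$ is $\Lambda'$ minus the total transition rate when all nodes of $B$ are busy. None of these depends on $\mathbf n$. Finally, $F_l(\mathbf n,y)=c_k(l)f(\mathbf n,y)$ if $n_l=0$, and for $n_l>0$
$$F_l(\mathbf n,y)=\sum_{i\in B}c_k(i,l)f(\mathbf n-\mathbf e_l+\mathbf e_i,y)+\sum_{i\in(A\cap T)\cup\{0\}}\frac{u_i}m\,c_k(i,l)f(\mathbf n-\mathbf e_l,y).$$

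Suppose that $f$ is nonincreasing in each coordinate of $\mathbf n$. Then so is $F_l$. Only the step from $n_l=0$ to $n_l=1$ needs checking, and there $u_i\le m$ and (3.1) give
$$F_l(\mathbf n+\mathbf e_l,y)\le\sum_ic_k(i,l)f(\mathbf n,y)=F_l(\mathbf n,y).$$
So every term in (4.6) is nonincreasing. Start from a state with $\mathbf n=0$ and pass to the limit. It follows that the function $f$ which represents $\pi_T$ is nonincreasing. Hence for $l\in B$
$$\theta_T(k)\big(m-w_l^T(k)\big)=m\sum_{y:\,k(y)=k}\ \sum_{\mathbf n}\rho^{\mathbf n}\big(f(\mathbf n,y)-f(\mathbf n+\mathbf e_l,y)\big)\ge0.\tag{4.7}$$

If (4.7) vanishes for $k$, then $f(\cdot,y)$ is constant in $n_l$ whenever $k(y)=k$. Since $f'=f$, each of the nonincreasing terms in (4.6) is then constant in $n_l$. The terms with $q$ include the spontaneous jumps, so (4.7) vanishes for every $k'$ with $\nu(k',k)>0$. By irreducibility of $V$ it vanishes for all $k'$. ∎

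**Lemma 4.7.** *Let the environment be driven by arrivals at $S$, and let $Z^T$ be ergodic. If $v>0$ is superharmonic on $\bar J$ and $v\ge u$ on $S\cup T\cup\{0\}$, then $v$ bounds $w^T$ on $\bar J$.*

*Proof.* We must verify (4.4) on $B=\{l:v_l<u_l\}$. Define a network $X'$ on $B$ as follows. In environment state $k$, a busy node $l$ sends a customer to $i$ at rate $u_lc_k(l,i)$, and the customer leaves if $i\notin B$. Customers arrive at $l$ from outside $B$ at rate
$$\lambda'_k(l)=v_lc_k(l)-\sum_{i\in B}v_ic_k(i,l)\ \ge\ \sum_{i\notin B}u_ic_k(i,l).\tag{4.8}$$
The inequality holds because $v$ is superharmonic and $v\ge u$ off $B$.

The equality in (4.8) is the traffic equation for the utilizations $v_l/u_l<1$. So the product $\xi'$ of geometric laws with these parameters is invariant for $X'$ in every fixed state $k$. The process $Y$ is Markov on its own, and no transition of $X'$ triggers it, because $B\cap S=\emptyset$. Thus $(X',Y)$ has the stationary law $\xi'\otimes\theta_T$. It is irreducible by the argument of Section 3.2, hence ergodic.

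Drive $Z^T$ and $X'$ by the same potential moves, which occur at rates $u_ic_k(i,j)$. A potential move from outside $B$ into $B$ always adds a customer to $X'$, and extra arrivals make up the difference in (4.8). This coupling preserves the inequalities $X_l\le X'_l$, $l\in B$.

Both $Z^T$ and $(X',Y)$ are ergodic, so the laws of the coupled chain are tight. It therefore has a stationary law $\tilde\pi$ which is carried by these inequalities and has marginals $\pi_T$ and $\xi'\otimes\theta_T$. Consequently
$$\theta_T(k)\big(v_l-w_l^T(k)\big)=u_l\,\tilde\pi(X_l=0<X_l',\ Y=k)\ge0 .$$
Spontaneous jumps change only $Y$, so the right side is positive for all $k$ or for none. ∎

*Proof of sufficiency in Theorem 4.1.* Assume (4.1), and suppose that $Z$ is not ergodic. We show in three steps that $\Gamma=\emptyset$, which contradicts Lemma 3.3.

*Step 1.* The set $W$ is initial and disjoint from $S$. Let $m$ be the maximum of $u$ on $(\Gamma\cap W)\cup\{0\}$. By Lemma 4.6, the constant $m$ bounds $w^T$ on $W$ for every $T\in\mathcal T$. If $\Gamma\cap W$ were nonempty, the maximum would be attained there, contrary to Proposition 4.5. So $\Gamma\cap W=\emptyset$ and $m=1$.

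*Step 2.* The measure $x$ is excessive. Indeed, $x_j=(xr)_j$ on $W$ because $W$ is initial, and $x_j\ge(xr)_j$ holds on $S^*$ by definition and on $U\setminus S^*$ by (4.1). So $v_i=x_i/\eta_i$ is superharmonic on $\bar J$. It bounds every $w^T$, on $W$ by Step 1 and on $U$ because $v\ge u$ there. Since $v=u$ on $U\setminus S^*$, Proposition 4.5 yields $\Gamma\subset S^*$.

*Step 3.* Suppose that $s\in\Gamma$, and let $A$ be the set of nodes of which $s$ is downstream. Then $A$ is initial and $A\cap S=A\cap\Gamma=\{s\}$. By Lemma 4.6, the constant $u_s$ bounds $w^T$ on $A$ for every $T\in\mathcal T$ containing $s$. This contradicts Proposition 4.5, since here $G=\{s\}$. ∎

*Proof of sufficiency in Theorem 4.2.* Under (4.3) the measure $\hat x$ is excessive and $\hat x\le\mu$. Suppose that $Z$ is not ergodic. Put $m=\max_{j\in\Gamma}\mu_j/\hat x_j\ge1$ and $v_i=m\hat x_i/\eta_i$. Then $v$ is superharmonic and $v\ge u$ on $S\cup\Gamma\cup\{0\}$. By Lemma 4.7 it bounds every $w^T$, $T\in\mathcal T$. But $v_j=u_j$ for some $j\in\Gamma$, contrary to Proposition 4.5. ∎

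#### 4.1.2 Necessity

The destabilizing environment switches node $j$ on only when the nodes which feed it are very likely to be busy. A watched node is certainly busy just after an arrival. For an unwatched node $l$, the environment notes that a customer has entered a watched node, has not left the network, and appears to be no longer at the watched node.

**Proposition 4.8.** *Let $j\in C\subset\bar J$ and $\Delta(C,j)>0$. Suppose that each node of $L=C\setminus\{j\}$ is downstream of a node of $S\setminus\{j\}$. Then (3.6) holds in some environment triggered only by departures and by external arrivals at $S$. If $L\subset S$, departures are not needed.*

*Proof.* When node $i$ runs alone, it is an $M/M/1$ queue with arrival rate $a_i=\lambda r^{[\{i\}]}(0,i)>0$ and, by (3.1), service rate $u_ia_i$. For each $l\in L\setminus S$ choose a node $s(l)\in S\setminus\{j\}$ of which $l$ is downstream. When only these two nodes run, moves from $s(l)$ to $l$ have positive rate.

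The cycle has parameters $\tau>0$, $M\in\mathbb N$ and $\delta\in(0,1]$. Its stages are, in this order:

1. *Draining.* For each node $i\ne j$, run $\{i\}$ with clock rate $1/\tau$.
2. *Inference.* For each $l\in L\setminus S$, with $s=s(l)$:
   - (a) Run $\{s\}$ with clock rate $\delta$. An arrival advances.
   - (b) Run $\{s,l\}$ with clock rate $1$. A departure from the network resets.
   - (c) Run $\{s\}$ in $M$ consecutive stages with clock rate $1$. An arrival or a departure resets. We call these $M$ stages a *test*.
3. *Loading.* For each $l\in L\cap S$, run $\{l\}$ with clock rate $\delta$. An arrival advances.
4. The feeding stage of Lemma 3.4.

Every node works in some stage, and only the permitted triggers occur. The queue $X_j$ changes only in the feeding stage.

*Step 1: at least half of the rounds start with the other queues short.* Let $i\ne j$. In its draining stage, $X_i$ has expected increment at most $1/(u_i-1)$, the stationary mean of the $M/M/1$ queue. As the initial length tends to infinity, this expected increment tends to $-a_i(u_i-1)\tau$.

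Each stage 2(a), each test and each loading stage ends at the latest with the first arrival. So the expected duration of parts 2 to 4 is bounded independently of $\tau,M,\delta$ and the state. Hence the expected increment of $X_i$ in a round is at most a constant $\chi>0$ which is independent of $\tau,M,\delta$.

Now fix $\tau$ and then $n^*$ so large that, for all $M$, $\delta$ and $i\ne j$, this expected increment is at most $-2J\chi$ whenever the round starts with $X_i>n^*$. Since $X_i\ge0$, Remark 3.5 shows that such rounds have upper density at most $1/(2J)$. Call a round *good* if it starts with $X_i\le n^*$ for all $i\neq j$. Almost surely the good rounds have lower density at least $1/2$.

*Step 2: correct inference.* Call a round *sound* if it reaches the feeding stage, no clock of rate $\delta$ rings, and every test starts with $X_{s(l)}=0$.

In a sound round, stage 2(b) starts with $X_s\ge1$. As no departure occurs, it ends with $X_s+X_l\ge1$, and so with $X_l\ge1$. Node $l$ then stays frozen until the feeding stage. Each loading stage also leaves its node busy. Thus all of $L$ is busy when feeding starts.

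*Step 3: errors are rare compared with sound rounds.* A test is passed with probability $(1+a_s)^{-M}$ if it starts with $X_s=0$, and with probability $(1+a_s+u_sa_s)^{-M}$ otherwise. Put
$$P_M=\prod_{l\in L\setminus S}(1+a_{s(l)})^{-M},\qquad \zeta=\max_{i\in\bar J}\frac{1+a_i}{1+a_i+u_ia_i}<1,\qquad a=\min_{i\in\bar J}a_i .$$
From any state, a round reaches the feeding stage without being sound with probability at most $JP_M\zeta^M+J\delta/a$.

A good round is sound with probability at least $\omega P_M$, where $\omega>0$ does not depend on $M$ and $\delta$. To see this, prescribe the following events.

- No move occurs during draining.
- The first event in each stage 2(a) and in each loading stage is an arrival.
- In each stage 2(b), customers move from $s$ to $l$ until $s$ is empty, and then the clock rings. This takes at most $n^*+1$ moves.

These are boundedly many transitions, and each has conditional probability bounded below. All tests then start with $X_s=0$ and contribute the factor $P_M$.

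By Lemma 3.4, the averages of the conditional expected increments of $X_j$ have lower limit at least
$$P_M\big(b\omega/2-J\zeta^M\big)-J\delta/a .$$
Choose first $M$ large and then $\delta$ small to make this positive, and apply Remark 3.5. ∎

*Proof of necessity in Theorem 4.1.* Let (4.1) fail at $j$, and put $C=\{i\in U:x_i=\mu_i\}$. Then $j\in C$, and $x(I-r)$ vanishes on $\bar J\setminus C$. Lemma 2.1(b) gives $\Delta(C,j)=(xr)_j-\mu_j>0$. Since $j\notin S^*$, every node of $U$ is downstream of a node of $S\setminus\{j\}$. So Proposition 4.8 applies. ∎

*Proof of necessity in Theorem 4.2.* Let (4.3) fail at $j$, and put $C=S\cup\{j\}$. By Proposition 4.8 it suffices to show $\Delta(C,j)>0$. For $j\in S$ this is Lemma 2.1(b), applied to $\hat x$.

For $j\notin S$ we have $\hat x_j>\mu_j$. Let $x'$ solve (4.2) with $C$ in place of $S$, and put $z=\hat x-x'$. Then $z=0$ on $S\cup\{0\}$, $z_j>0$, and $z=zr$ on $\bar J\setminus C$. Hence $z\ge0$.

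The components of $z(I-r)$ sum to zero, vanish on $\bar J\setminus C$, and are nonpositive on $S\cup\{0\}$. They do not all vanish, since $z$ is not a multiple of $\eta$. So the $j$-th component is positive. As $(\hat x(I-r))_j=0$, this means $(x'(I-r))_j<0$. Lemma 2.1(b), applied to $x'$, gives $\Delta(C,j)>0$. ∎

### 4.2 Networks with randomized reflection

Now let $r$ be reversible, so that $c(i,j)=\eta_ir(i,j)$ is symmetric and defines an undirected graph on $\bar J_0$. For $j\in\bar J$ let $O_j$ be the connected component of $0$ after $j$ has been deleted.

**Theorem 4.9 [Reflection with arbitrary triggers].** *Under randomized reflection, $Z$ is ergodic for every environment if and only if*
$$\lambda_j+\sum_{i\in O_j\setminus\{0\}}\big(\mu_ir(i,j)-\mu_jr(j,i)\big)^+\le\mu_jr(j,0)\qquad\text{for all }j\in\bar J.\tag{4.9}$$
*If (4.9) fails at $j$, then (3.6) holds in some environment.*

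**Example 4.10.** If the graph is a tree, (4.9) says that the utilizations do not increase along paths leading away from $0$. In a general graph, suppose that two adjacent nodes lie on a cycle through $0$, that neither is adjacent to $0$, and that their utilizations differ. Then (4.9) fails at the one with the higher utilization, however small $\lambda$ is.

*Proof of Theorem 4.9.* Condition (4.9) says that $h_j\le0$, where
$$h_j=c(0,j)(1-u_j)+\sum_{i\in O_j\setminus\{0\}}c(i,j)(u_i-u_j)^+ .$$

*Sufficiency.* Suppose that $Z$ is not ergodic, and take $\mathcal T$ from Lemma 3.3. For $i\neq j$ we have $c_k(i,j)=\beta(k)\alpha_i(k)\alpha_j(k)c(i,j)$, which is symmetric. Every edge leaving $O_j$ ends at $j$. So for $j\in T\in\mathcal T$, formula (3.4) gives
$$\sum_{l\notin O_j}D_l^T=\sum_k\theta_T(k)\beta(k)\alpha_j(k)\sum_{i\in O_j}c(i,j)\,\alpha_i(k)\big(w^T_i(k)-u_j\big).\tag{4.10}$$
Comparing term by term, each inner sum is at most $h_j\le0$.

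We claim that $D_j^T=0$ for all $j\in\bar J$ and $T\in\mathcal T$. If $l\notin O_j$ and $l\ne j$, then $O_l\supsetneq O_j$. By downward induction on $|O_j|$ we may thus assume that the left side of (4.10) equals $D^T_j$. Then $D_j^T\le0$ for all $T\in\mathcal T$, and (3.5) proves the claim.

It follows that (4.10) vanishes. Hence for $j\in T$ we have $h_j=0$, and
$$\alpha_i(k)\big(w_i^T(k)-u_j\big)=(u_i-u_j)^+\tag{4.11}$$
for every neighbour $i\in O_j\setminus\{0\}$ of $j$ and every $k$ with $\alpha_j(k)>0$.

Fix $T\in\mathcal T$. Among the maximizers of $u$ on $T$, choose $j$ closest to $0$ in the graph of $\sum_kc_k$. A neighbour $i\in O_j$ with $u_i>u_j$ would lie outside $T$, and (3.3) would contradict (4.11). So $0=h_j=c(0,j)(1-u_j)$, which shows that $j$ is not adjacent to $0$.

Let $i$ be the next vertex on a shortest path from $j$ to $0$ in the graph of $\sum_kc_k$, and choose $k$ with $c_k(i,j)>0$. Then $i\in O_j\setminus\{0\}$, and (4.11) gives $w^T_i(k)=u_j\ge u_i$. By (3.3), $i\in T$ and $u_i=u_j$. This contradicts the choice of $j$.

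*Necessity.* Let $h_j>0$, and let $L$ be the set of neighbours $l\in O_j$ of $j$ with $u_l>u_j$. Then $\Delta(L\cup\{j\},j)=h_j$. Use the following cycle.

1. For each $l\in L$, in order of decreasing distance from $0$ within $O_j$, run the nodes of a shortest path from $0$ to $l$ in $O_j$, with clock rate $\delta$. A move into $l$ advances.
2. Run the feeding stage for $L\cup\{j\}$.
3. Run $\bar J$ with clock rate $1/\delta$. This makes $\sum_kc_k$ irreducible.

In part 1, a customer travels along the whole path within unit time with probability bounded below, uniformly in the state. So the waiting time for a move into $l$ has a uniform exponential tail, and the clock rings first with probability $O(\delta)$. By the chosen order, no path contains a node of $L$ which was loaded earlier. Hence all of $L$ is busy at the start of feeding with probability $1-O(\delta)$.

The last stage lowers the mean of $X_j$ by at most $\Lambda\delta$. Thus the expected increment of $X_j$ in a round is at least $b-O(\delta)$, and Remark 3.5 applies for small $\delta$. ∎

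### 4.3 Networks with general rerouting schemes

One may hope that some other scheme protects more networks than skipping does. Within a wide class of schemes this is impossible.

**Theorem 4.11 [Optimality of skipping].** *Consider a rerouting scheme with $r^{[\bar J]}=r$ and $r^{[\{l\}]}(0,l)>0$ for all $l\in\bar J$. If (1.1) fails at $j$, then (3.6) holds in an environment with $J$ states which is driven by arrivals at $\bar J$. Consequently, a network which is ergodic in every environment under such a scheme is also ergodic in every environment under randomized skipping.*

*Proof.* We have $\Delta(\bar J,j)>0$. For each node $l\ne j$, run $\{l\}$ with clock rate $\delta$ and let an arrival advance. Then run the feeding stage for $\bar J$. The arrival rates in the first $J-1$ stages are positive, so all nodes other than $j$ are busy at the start of feeding with probability $1-O(\delta)$. The expected increment of $X_j$ in a round is at least $b-O(\delta)$, and Remark 3.5 applies. The last assertion follows from Corollary 4.3. ∎

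Reflection belongs to this class only if all $\lambda_j$ are positive. Otherwise it can protect networks which skipping does not: on the path with edges $\{0,1\}$ and $\{1,2\}$, a very large $\mu_2$ satisfies (4.9) and violates (1.1).

**Remark.** The environments used for necessity switch nodes off completely. If the factors $\gamma_j(k)$ are confined to a given interval, our conditions remain sufficient, but we have not determined the exact ones. Queue length dependent service rates, infinite environments, and exact conditions for reflection with restricted triggers are not treated here either.

## References

[Be] M. Benaïm. Stochastic persistence. arXiv:1806.08450.

[BS] Y. Belopolskaya, Y. Suhov. Models of Markov processes with a random transition mechanism. arXiv:1508.05598.

[DHV] J. G. Dai, J. J. Hasenbein, J. H. Vande Vate. Stability of a three-station fluid network. *Queueing Systems* 33 (1999).

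[E] A. Economou. Generalized product-form stationary distributions for Markov chains in random environments with queueing applications. *Adv. Appl. Probab.* 37 (2005).

[FMM] G. Fayolle, V. A. Malyshev, M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press, 1995.

[GM] J. B. Goodman, W. A. Massey. The non-ergodic Jackson network. *J. Appl. Probab.* 21 (1984).

[K] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[KDO] R. Krenzler, H. Daduna, S. Otten. Randomization for Markov chains with applications to networks in a random environment. arXiv:1407.8378.

[M] W. A. Massey. A family of bounds for the transient behavior of a Jackson network. *J. Appl. Probab.* 23 (1986).

[O] T. Ozawa. Positive recurrence and transience of a two-station network with server states. arXiv:1308.6104.

[OKDK] S. Otten, R. Krenzler, H. Daduna, K. Kruse. Exponential single server queues in an interactive random environment. arXiv:2006.15712.

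[PSS] G. Pang, A. Sarantsev, Y. Suhov. Birth and death processes in interactive random environments. arXiv:2203.10411.

[RR] G. O. Roberts, J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44 (2007).

[SBDH] J. Sommer, J. Berkhout, H. Daduna, B. Heidergott. Analysis of Jackson networks with infinite supply and unreliable nodes. *Queueing Systems* 87 (2017).

[SD] C. Sauer, H. Daduna. Availability formulas and performance measures for separable degradable networks. *Economic Quality Control* 18 (2003).

[W] G. Weiss. Jackson networks with unlimited supply of work. *J. Appl. Probab.* 42 (2005).

[Z] Y. Zhu. Markovian queueing networks in a random environment. *Oper. Res. Lett.* 15 (1994).
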